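# Restricted Nash Learning Reduces to Reward Learning for Convex Preference Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from general, possibly cyclic, preferences asks for a policy that no competitor in a given set can beat. Reward learning asks only for a good reply to one frozen opponent. We show that, with offline data and a convex class of preference functions, the first task is nearly as easy as the hardest instance of the second. We assume finite prompt and response spaces, a known sampling distribution, preference probabilities in $[\kappa,1-\kappa]$ on sampled pairs, and a convex set of policies. If $n_0$ comparisons suffice to reply to each frozen opponent in the set with root-mean-square regret $\varepsilon$, then $\widetilde O(n_0/\kappa)$ comparisons suffice to reach Nash gap $O(\varepsilon\log(n_0/\kappa))$. The overhead involves no coverage coefficient, and neither the size nor the dimension of the preference or policy class. A converse holds for unregularized games when the Nash guarantee is required in every trust region. Convexity cannot be dropped: for some finite Bradley–Terry classes $\mathcal P$, a reply to any frozen opponent takes $O(\log(1/\varepsilon))$ comparisons, while a constant Nash gap takes $\Omega(\log|\mathcal P|)$. Our reduction is statistical, and we make no claim of computational efficiency.

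## 1 Introduction

Reinforcement learning from human feedback (RLHF) usually fits a model to a fixed set of comparisons and then optimizes a policy against it. When preferences are not generated by a reward, the natural target is a Nash policy of the pairwise preference game (Dudík et al., 2015; Munos et al., 2024; Swamy et al., 2024). In both cases the optimizer can exploit the errors of the fitted model (Gao et al., 2023).

Gupta et al. (2025) observed that guarding against every opponent can force a policy onto responses that the data never cover. They proposed a *restricted* Nash objective, in which opponents come from a covered set. Their guarantee depends on the diameter of a confidence set for the whole preference function. Other offline analyses likewise pay for the size of the preference class, and sometimes for the policy class too (Ye et al., 2024; Huang et al., 2024).

Yet a policy only ever has to beat its opponent. Once an opponent $\nu$ is frozen, the preference function induces an ordinary reward, namely the win rate against $\nu$. Optimizing this reward can require far less than estimating all pairwise preferences. Is the restricted Nash problem any harder than these reward problems?

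The difficulty is that the relevant opponent is the learner's own output, which depends on the data. A reward learner that works for each fixed opponent may fail on that one. Calling it on fresh data in every round of self-play is valid, but multiplies the sample size by the number of rounds.

We make the following contributions, in the setting of Section 2 (known sampling distribution, noisy labels, convex policy set).

1. We prove that for **every convex preference class**, restricted Nash learning reduces to frozen-opponent reward learning with logarithmic overhead (Theorem 3.2). Nothing is assumed about the reward learner except its regret. Any rate proved uniformly over frozen opponents therefore transfers to the game, with or without KL regularization.

2. For covered policy sets, we replace the complexity of the preference class by that of the rewards induced by a single opponent (Corollary 3.3). We also prove a converse, so that the two tasks are equivalent up to logarithmic factors once all trust regions are considered (Corollary 3.4).

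3. We show that the reduction fails without convexity, even for transitive preferences with constant coverage (Proposition 3.5).

## 2 Background

**Offline preference data.** Let $\mathcal X$ and $\mathcal Y$ be finite sets of prompts and responses, and let $\mathcal Z=\mathcal X\times\mathcal Y\times\mathcal Y$. A preference function $p:\mathcal Z\to[0,1]$ satisfies $p(x,y,y')=1-p(x,y',y)$. We write $p(\pi,\nu)$ for its mean when $x$ follows a known prompt distribution, $y\sim\pi(\cdot|x)$ and $y'\sim\nu(\cdot|x)$.

A *comparison* is a pair $(z,o)$ with $z\sim\mu$ and $o\sim\mathrm{Bernoulli}(p^\star(z))$. Comparisons are independent, and $\mu$ is known. Typically $\mu$ draws a prompt and two responses from a sampling policy $\pi_{\rm data}$. We write $\langle f,g\rangle=\mathbb E_\mu[fg]$ and $\|f\|^2=\langle f,f\rangle$. The symbols $\mathbb E_p$ and $\Pr_p$ refer to data generated with $p^\star=p$.

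Except in Proposition 3.5, we assume the following.

> **Assumption 2.1.** The function $p^\star$ lies in a known compact convex class $\mathcal P$. For some $\kappa\in(0,\frac12]$, every $p\in\mathcal P$ takes values in $[\kappa,1-\kappa]$ on the support of $\mu$.

**Restricted preference games.** Fix a nonempty compact convex set $K$ of policies, from which both players choose. Let $h$ be a continuous convex regularizer on $K$, such as $0$ or $\beta\,\mathrm{KL}(\cdot\|\pi_{\rm ref})$ for a fully supported $\pi_{\rm ref}$. The advantage of $\pi$ over $\nu$ is
$$A_p(\pi,\nu)=p(\pi,\nu)-\tfrac12-h(\pi)+h(\nu).\tag{1}$$
The Nash gap of $\nu$, and the regret of $\pi$ as a reply to $\nu$, are
$$\mathrm{Gap}_p(\nu)=\max_{\pi\in K}A_p(\pi,\nu),\qquad \mathrm{Reg}_p(\pi;\nu)=\mathrm{Gap}_p(\nu)-A_p(\pi,\nu).$$
When $h=0$, a gap of $\delta$ means that $\nu$ wins with probability at least $\frac12-\delta$ against every policy in $K$.

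Our main theorem uses only a few properties of (1). Call a function $A$ *admissible* if it is continuous, affine in $p$, concave in $\pi$, and satisfies
$$A_p(\nu,\nu)=0,\qquad |A_p(\pi,\nu)-A_{p'}(\pi,\nu)|\le2\quad\text{for all }p,p'\in\mathcal P.$$
The advantage (1) is admissible.

**Covered policies.** Following Gupta et al. (2025), we call $K$ *$C$-covered*, for $C\ge1$, if
$$\mathbb E_{x,\;y\sim\pi,\;y'\sim\pi'}\big(p_1(x,y,y')-p_2(x,y,y')\big)^2\le C\,\|p_1-p_2\|^2$$
for all $\pi,\pi'\in K$ and $p_1,p_2\in\mathcal P$. Our main theorem does not require this condition.

## 3 Restricted Nash Learning from Reward Learning

We now define the single-agent problem and state our results. The algorithm follows in §4.

**Freezing the opponent.** For fixed $\nu$, minimizing $\mathrm{Reg}_{p^\star}(\cdot\,;\nu)$ is regularized reward maximization, with reward $\mathbb E_{y'\sim\nu(\cdot|x)}\,p^\star(x,y,y')$. The learner still sees only comparisons drawn from $\mu$.

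**Definition 3.1 (Reward-learnable set).** The set $K$ is *$(n_0,\varepsilon)$-reward-learnable* if for every $\nu\in K$ there is a possibly randomized learner $\mathsf L_\nu$ that maps $n_0\ge1$ comparisons to a policy in $K$ and satisfies
$$\mathbb E_p\big[\mathrm{Reg}_p(\mathsf L_\nu;\nu)^2\big]\le\varepsilon^2\qquad\text{for all }p\in\mathcal P.$$

The learners for different opponents may be unrelated. They need not estimate $p^\star$, or even any win rate.

**Theorem 3.2 (Nash learning from reward learning).** *Suppose that Assumption 2.1 holds, $A$ is admissible, and $K$ is $(n_0,\varepsilon)$-reward-learnable. Let $\varepsilon,\eta\in(0,\frac12]$ and $s=n_0/\kappa$. There is a learner that uses*
$$n=O\Big(s\,\log^3 s\;\log\frac{s}{\varepsilon\eta}\Big)$$
*comparisons and returns $\hat\nu\in K$ such that, for every $p^\star\in\mathcal P$, with probability at least $1-\eta$,*
$$\mathrm{Gap}_{p^\star}(\hat\nu)\le(5\log_2s+14)\,\varepsilon .$$
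*The implied constant is universal.*

Appendix E gives the proof. Coverage and model complexity enter only through $n_0$. The linear dependence on $n_0$ cannot be improved: if $p(x,y,y')=\frac12+r(x,y)-r(x,y')$, then the Nash gap equals the regret, and the two tasks coincide.

The proof never uses the antisymmetry of $p$. It therefore also covers general-sum games with $m$ players whose payoffs $V_i^p\in[0,1]$ are continuous, affine in $p$ and concave in the player's own strategy. Take $K$ to be the product of the strategy sets, and let $A_p(\pi,\nu)=\frac1m\sum_i\big(V_i^p(\pi_i,\nu_{-i})-V_i^p(\nu)\big)$. The gap is then the average gain from deviating.

**Covered policy sets.** For the sets studied by Gupta et al. (2025), the theorem gives an explicit bound.

**Corollary 3.3.** *Suppose that Assumption 2.1 holds, $h=0$, $K$ is $C$-covered, and $\varepsilon\le\frac18$. Suppose that for every $\nu\in K$, some list of $\mathcal N$ policies in $K$ contains, for each $p\in\mathcal P$, a reply to $\nu$ with regret at most $\varepsilon$. Then Nash gap $O(\varepsilon\log s)$ is attained with probability $1-\eta$ from $O(s\log^3s\,\log(s/(\varepsilon\eta)))$ comparisons, where*
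$$s=O\Big(\frac{C\log(\mathcal N/\varepsilon)}{\kappa\,\varepsilon^2}\Big).$$
*If for every $\nu$ the functions $\{p(\cdot,\nu):p\in\mathcal P\}$ on $K$ lie in an affine space of dimension $d$, one may take $\mathcal N\le(1+4/\varepsilon)^d$.*

In the last case the sample size is $\widetilde O(Cd/(\kappa\varepsilon^2))$, however large the dimension of $\mathcal P$ is. For example, take one prompt and $p(y,y')=\frac12+\psi(y)^\top\Theta\psi(y')$, with known $\psi(y)\in\mathbb R^d$ and skew-symmetric $\Theta$. The class has order $d^2$ parameters, and the bound pays for $d$.

**A converse in trust regions.** A single game can be easy by accident, for instance when some policy is known to tie with all others. This effect disappears if we also consider local versions of the game.

Let $h=0$. For $\nu_0\in K$ and $\gamma\in(0,1]$, call $(1-\gamma)\nu_0+\gamma K$ a *trust region*. The *normalized gap* of a policy in this region is its Nash gap within the region, divided by $\gamma$. We compare two sample complexities:

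- $n_{\rm rew}(\varepsilon)$ is the least $n_0$ for which $K$ is $(n_0,\varepsilon)$-reward-learnable.
- $n_{\rm nash}(\varepsilon)$ is the least $n\ge1$ such that every trust region has a learner that uses $n$ comparisons, outputs a policy in the region, and has root-mean-square normalized gap at most $\varepsilon$ for all $p^\star\in\mathcal P$.

**Corollary 3.4.** *Under Assumption 2.1, with $h=0$ and $\varepsilon\le\frac12$, we have $n_{\rm rew}(3\varepsilon)\le n_{\rm nash}(\varepsilon)$. Moreover, if $s=n_{\rm rew}(\varepsilon)/\kappa$ is finite, then*
$$n_{\rm nash}\big((5\log_2s+15)\varepsilon\big)=O\big(s\log^3s\,\log(s/\varepsilon)\big).$$

Reward-learnability is thus, up to logarithmic factors, exactly what a policy set needs in order to support restricted Nash learning in all its trust regions. Appendix F proves both corollaries.

**The role of convexity.** Our last result shows that Theorem 3.2 is false for general classes.

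**Proposition 3.5.** *For every integer $M\ge16$ there are a class $\mathcal P$ of $M$ Bradley–Terry preference functions, a distribution $\mu$ with $\kappa=\frac14$, and a convex $32$-covered set $K$ such that, with $h=0$:*

1. *$K$ is $(\lceil60\log(2/\varepsilon^2)\rceil,\varepsilon)$-reward-learnable for every $\varepsilon\in(0,1)$.*
2. *Any learner that returns a policy in $K$ with gap at most $\frac16$, with probability at least $\frac12$ for every $p^\star\in\mathcal P$, uses at least $\log_2M-3$ comparisons.*

In the construction (Appendix G), responses are bets on the identity of $p^\star$. A few comparisons improve on any given bet, but an unbeatable bet must nearly identify $p^\star$. These preferences are transitive. The separation therefore comes from nonconvexity, while Theorem 3.2 allows arbitrary cycles.

## 4 ASP: An Implementation of the Reduction

We now describe Audited Self-Play (ASP), which attains Theorem 3.2. It keeps a model $\hat p\in\mathcal P$, computes an equilibrium for it, and audits the model with linear tests. Throughout, we work under the hypotheses of the theorem and set
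$$J=\lceil\tfrac12\log_2s\rceil,\qquad r_j=2^{-j},\qquad\delta=(10J+4)\varepsilon .$$
Since $s\ge2$, we have $J\ge1$ and $1/(4s)<r_J^2\le1/s$.

**Choosing a candidate policy.** An exact equilibrium of $\hat p$ may be poor for models that the data cannot distinguish from $\hat p$. We instead use a policy that is good for a whole neighborhood.

**Lemma 4.1.** *For every $\hat p\in\mathcal P$ there is $\nu\in K$ with $\mathrm{Gap}_p(\nu)\le3\varepsilon$ for all $p\in\mathcal P$ such that $\|p-\hat p\|\le r_J$.*

**Turning a reward learner into linear tests.** If this candidate is exploitable, we want a direction in which $p^\star$ differs from $\hat p$. The next lemma finds one by random search. A direction with a larger margin may take longer to find. Define
$$M_j=\big\lceil2e^{2sr_j^2}\log(1/\varepsilon)\big\rceil,\qquad N_j=\frac{8JM_j}{\varepsilon r_j}.$$

**Lemma 4.2.** *Let $\hat p$ and $\nu$ be as in Lemma 4.1. There are finitely supported distributions $\lambda_0,\dots,\lambda_{J-1}$ on $\{u:\|u\|\le1\}$ with the following property. For every $p\in\mathcal P$ with $\mathrm{Gap}_p(\nu)\ge\delta$, some $j$ satisfies*
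$$\Pr_{u\sim\lambda_j}\big[\langle u,p-\hat p\rangle>r_j/4\big]\ge1/N_j .$$

The two effects balance. Checking $N_j$ fixed tests to accuracy about $r_j$ costs about $r_j^{-2}\log N_j$ comparisons, which is $\widetilde O(s)$ at every scale. The reward learners are used only to construct the tests, and are never run on real data.

**Reusing the comparisons.** The model may need order $s$ repairs, and each test depends on the earlier ones. Fresh data in every round would cost about $s^2$ comparisons. We avoid this with an evaluator that answers adaptive tests at nearly the non-adaptive price.

**Lemma 4.3.** *Let $\alpha,\eta\in(0,\frac12]$ and $q\ge1$. There is a procedure that, given $\mu$ and*
$$O\big(\alpha^{-2}\log^3(1/\alpha)\,\log(q/(\alpha\eta))\big)$$
*comparisons, answers up to $q$ queries $u_t$ with $\|u_t\|\le1$. Each query may depend on earlier answers and on any randomness independent of these comparisons. With probability at least $1-\eta$, every answer is within $\alpha$ of $\langle u_t,p^\star\rangle$.*

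The three lemmas are proved in Appendices B–D. They combine as follows.

> **Algorithm 1: ASP**
>
> Set $T=\lceil64s\rceil$ and $m_j=\lceil N_j\log(2T/\eta)\rceil$. For each $j<J$, start an evaluator from Lemma 4.3 on its own part of the data, with accuracy $r_j/16$, budget $Tm_j$ and failure probability $\eta/(2J)$. Pick any $\hat p\in\mathcal P$.
>
> For at most $T$ rounds:
> 1. Obtain $\nu$ from Lemma 4.1 and $(\lambda_j)$ from Lemma 4.2.
> 2. For each $j$, draw $m_j$ tests independently from $\lambda_j$. Let $v(u)$ be the answer of evaluator $j$ to test $u$.
> 3. If every test satisfies $v(u)-\langle u,\hat p\rangle\le3r_j/16$ at its own scale $j$, return $\nu$.
> 4. Otherwise take the first violated test $(j,u)$. Replace $\hat p$ by a point of $\mathcal P$ closest in $\|\cdot\|$ to $\hat p+(r_j/8)u$.
>
> If no round returns, output the last $\nu$.

## 5 Conclusion

For convex preference classes, a known sampling distribution and noisy labels, offline Nash learning within a convex policy set costs only logarithmic factors more than its hardest frozen-opponent reward problem. In all trust regions at once, the two tasks are equivalent up to such factors. Without convexity they can differ by a factor of order $\log|\mathcal P|$.

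ASP uses a fixed-point computation and exponentially many tests, so a computationally efficient reduction remains open. We also do not know whether the factor $1/\kappa$, the logarithmic losses, or knowledge of $\mu$ can be removed.

## Impact Statement

This work is theoretical. Its guarantees concern a stated policy set and a correctly specified preference class, and do not certify a deployed model outside those conditions.

## A Extended Literature Review

Cui and Du (2022) identified unilateral coverage as the condition for learning unrestricted equilibria offline. Under such a condition, Ye et al. (2024) obtain a gap of order $\sqrt{C\log|\mathcal P|/n}$ for finite preference classes. Zhang et al. (2026) study KL-regularized offline games without pessimism. Huang et al. (2024) compete with covered policies through $\chi^2$ regularization, with bounds that depend on the sizes of both classes. The restricted objective and the covered sets that we start from are due to Gupta et al. (2025). These works analyze particular estimators under coverage conditions, whereas we compare the optimal sample sizes of two tasks.

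Wang et al. (2023) and Swamy et al. (2024) reduce preference-based learning to reward-based or no-regret learning. Their reductions collect new feedback as the opponent changes. Ours uses one passive dataset.

The closest work in technique is Di et al. (2026), who characterize convex single-agent offline bandits through the local fractional covering numbers of Chen et al. (2024). The repeated merging in Appendix C adapts their idea of recursive posterior compression. Here it produces linear tests that certify an equilibrium, without using any data. Building a list of candidates by simulating a learner is related to Hopkins et al. (2022).

Lemma 4.3 combines the lazy updates of Hardt and Rothblum (2010) with the description-length arguments of Dwork et al. (2015) and Blum and Hardt (2015). The general bound of Bassily et al. (2016) for exponentially many queries scales as $\alpha^{-3}$. Lyu and Talwar (2024) show that this is necessary, in general, for procedures that must also be accurate on their own sample. Huh (2026) gives efficient procedures for dense distributions. We need an $\alpha^{-2}$ bound for queries with only a bounded second moment, so we prove one directly using the known $\mu$.

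## B Proof of Lemma 4.1

We first record a change of measure. For $p,p'\in\mathcal P$, the $\chi^2$ divergence between the laws of one comparison is
$$\mathbb E_\mu\frac{(p-p')^2}{p'(1-p')}\le\frac{2\|p-p'\|^2}{\kappa}.$$
The quantity $1+\chi^2$ is multiplicative over independent samples. By Cauchy–Schwarz, every nonnegative function $f$ of $n_0$ comparisons and independent randomness satisfies
$$\mathbb E_pf\le e^{s\|p-p'\|^2}\,(\mathbb E_{p'}f^2)^{1/2}.\tag{2}$$

Let $B=\{p\in\mathcal P:\|p-\hat p\|\le r_J\}$, and define
$$\Phi(\nu)=\{\pi\in K:\ \mathrm{Reg}_p(\pi;\nu)\le3\varepsilon\text{ for all }p\in B\}.$$
Regret is continuous in $(\pi,\nu)$ and convex in $\pi$. Hence $\Phi$ has a closed graph and convex values.

Its values are also nonempty. Let $\pi=\mathbb E_{\hat p}[\mathsf L_\nu]\in K$. For $p\in B$, Jensen's inequality, (2) and $sr_J^2\le1$ give
$$\mathrm{Reg}_p(\pi;\nu)\le\mathbb E_{\hat p}\,\mathrm{Reg}_p(\mathsf L_\nu;\nu)\le e\,\big(\mathbb E_p\,\mathrm{Reg}_p(\mathsf L_\nu;\nu)^2\big)^{1/2}\le3\varepsilon .$$

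Kakutani's theorem states that a correspondence with these properties, on a nonempty compact convex subset of a Euclidean space, has a fixed point. Take $\nu\in\Phi(\nu)$. Since $A_p(\nu,\nu)=0$, we have $\mathrm{Gap}_p(\nu)=\mathrm{Reg}_p(\nu;\nu)\le3\varepsilon$ for all $p\in B$. ∎

## C Proof of Lemma 4.2

Write $\mathrm{Gap}(p)=\mathrm{Gap}_p(\nu)$. Admissibility and Lemma 4.1 give $\mathrm{Gap}(p)\le3\varepsilon+2\le4$ on $\mathcal P$. Let $\mathcal B=\{p\in\mathcal P:\mathrm{Gap}(p)\ge\delta\}$. This set is compact, and we may assume it is nonempty.

A *test* is a pair $(j,u)$ with $0\le j<J$, $\|u\|\le1$, and $u=0$ off the support of $\mu$. Tests form a compact set. Define the continuous payoff
$$H\big((j,u),p\big)=\frac{4M_j}{\varepsilon r_j}\Big(\langle u,p-\hat p\rangle-\frac{r_j}4\Big)_+ .$$

**Claim.** *For every finitely supported distribution $Q$ on $\mathcal B$, some test has $\mathbb E_{p\sim Q}H\ge1$.*

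Suppose not. Then every test satisfies
$$\mathbb E_{p\sim Q}\Big(\langle u,p-\hat p\rangle-\frac{r_j}4\Big)_+<\frac{\varepsilon r_j}{4M_j}.\tag{3}$$

A *cell* is a nonempty subset $c$ of the support of $Q$. Its mean $p_c=\mathbb E_Q[p\mid c]$ lies in $\mathcal P$ by convexity. We construct families $\mathcal C_0,\dots,\mathcal C_J$, each consisting of disjoint cells, such that
$$\|p_c-\hat p\|\le r_j\quad\text{for all }c\in\mathcal C_j .$$
We track the quantity $G_j=\sum_{c\in\mathcal C_j}Q(c)\,\mathrm{Gap}(p_c)$. Let $\mathcal C_0$ consist of the singletons. The radius bound holds because $r_0=1$, and $G_0\ge\delta$.

**Merging cells.** Given $\mathcal C_j$ with $j<J$, call a policy $\pi$ *good* for $c\in\mathcal C_j$ if $\mathrm{Reg}_{p_c}(\pi;\nu)\le2\varepsilon$. By Markov's inequality, $\mathsf L_\nu$ is good for $c$ with probability at least $\frac34$ on data from $p_c$. By (2), it is good for $c$ with probability at least $\frac12e^{-2sr_j^2}$ on data from $\hat p$.

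Thus $M_j$ independent runs on data from $\hat p$ all fail to be good for $c$ with probability at most $\varepsilon$. Averaging over cells, there is a fixed list $\pi_1,\dots,\pi_{M_j}$ such that the cells with no good policy in the list have total mass at most $\varepsilon$. Discard these cells.

Assign each remaining cell to the first index $i$ for which $\pi_i$ is good, and merge cells with the same index. Discard the merged cells of mass less than $\varepsilon/M_j$. Their total mass is at most $\varepsilon$. The surviving merged cells form $\mathcal C_{j+1}$.

**The radius halves.** Let $c\in\mathcal C_{j+1}$ with $\|p_c-\hat p\|>0$. Let $u$ equal $(p_c-\hat p)/\|p_c-\hat p\|$ on the support of $\mu$. By (3) and $Q(c)\ge\varepsilon/M_j$,
$$\|p_c-\hat p\|=\mathbb E_Q\big[\langle u,p-\hat p\rangle\mid c\big]\le\frac{r_j}4+\frac1{Q(c)}\cdot\frac{\varepsilon r_j}{4M_j}\le r_{j+1}.$$

**The gap barely decreases.** Let $c\in\mathcal C_{j+1}$ have index $i$, and let $c'$ range over the cells merged into it. Since $A$ is affine in $p$,
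$$\sum_{c'}Q(c')\,\mathrm{Gap}(p_{c'})\le\sum_{c'}Q(c')\big(A_{p_{c'}}(\pi_i,\nu)+2\varepsilon\big)=Q(c)\big(A_{p_c}(\pi_i,\nu)+2\varepsilon\big).$$
The right side is at most $Q(c)(\mathrm{Gap}(p_c)+2\varepsilon)$. The cells of $\mathcal C_j$ lost in the two discards have mass at most $2\varepsilon$ and gap at most $4$. Therefore $G_j\le G_{j+1}+10\varepsilon$.

Lemma 4.1 gives $G_J\le3\varepsilon$. Hence $G_0\le(10J+3)\varepsilon<\delta$, a contradiction. This proves the claim.

**From priors to random tests.** By uniform continuity, choose finite nets of the tests and of $\mathcal B$ such that moving either argument to its net changes $H$ by at most $\frac14$. By the claim, the finite game on these nets has value at least $\frac34$. Von Neumann's minimax theorem then gives a finitely supported distribution $\lambda$ on tests with
$$\mathbb E_\lambda H(\cdot,p)\ge\tfrac12\qquad\text{for all }p\in\mathcal B.$$

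Fix $p\in\mathcal B$. Some scale $j$ contributes at least $1/(2J)$ to this expectation. The positive part in $H$ is at most $1$. So, with $\lambda$-probability at least $\varepsilon r_j/(8JM_j)=1/N_j$, the test has scale $j$ and $\langle u,p-\hat p\rangle>r_j/4$. Let $\lambda_j$ be $\lambda$ conditioned on scale $j$, or any point mass if that scale has probability zero. ∎

## D Proof of Lemma 4.3

The evaluator splits its data into batches. It learns the first batch's answers lazily, and learns the differences between consecutive batches in the same way. We show that the number of corrections decays geometrically, so the last batch never affects the interaction.

**Construction.** Let $L$ be the least positive integer such that $24\cdot2^{-L}<\tau^2$, where $\tau=\alpha/(2L+3)$. Then $L=O(\log(1/\alpha))$. Set
$$S=q+\lceil24/\tau^2\rceil,\qquad k=\log(48L^2S/\eta),\qquad b=\lceil2000k/\tau^2\rceil .$$
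Use $L+1$ batches of $b$ comparisons each, which is within the stated sample size. Let $Y_\ell(f)$ be the average of $o\,f(z)$ over batch $\ell$. Its mean for fixed $f$ is $\langle f,p^\star\rangle$.

The evaluator maintains a depth function $D:\mathcal Z\to\{1,\dots,L+1\}$, initially $1$. Each level $\ell\in\{1,\dots,L\}$ has two *correctors*. A corrector has a region, a linear target $F$, and a function $w$ on $\mathcal Z$ that is initially $0$.

| Type | Region | Target $F$ |
|---|---|---|
| I | $\{D=\ell\}$ | $Y_\ell$ |
| II | $\{D\le\ell\}$ | $Y_{\ell+1}-Y_\ell$ |

For the pending query $u$, let $\bar u=u\,\mathbf 1\{|u|\le1/\tau\}$. For each corrector, let $g$ be $\bar u$ times the indicator of its current region. One *step* does the following.

- If some corrector has $|F(g)-\langle w,g\rangle|>\tau$, take the first one in a fixed order. Let $\ell$ be its level and $\sigma$ the sign of $F(g)-\langle w,g\rangle$. *Update* $w\leftarrow w+\tau\sigma g$. Then set $D(z)\leftarrow\max\{D(z),\ell+1\}$ wherever $|w(z)|>15$.
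- Otherwise, answer with the sum of $\langle w,g\rangle$ over all $2L$ correctors, and move to the next query.

After $S$ steps, any remaining queries are answered with $0$.

An update changes $w$ by at most $1$ pointwise. Once $|w(z)|>15$, the point $z$ leaves that corrector's region permanently, and $w(z)$ never changes again. Hence $|w|\le16$ at all times.

**A potential bound.** At an update, $\sigma\langle w,g\rangle<\sigma F(g)-\tau$ and $\|g\|\le1$. So $\|w\|^2$ increases by at most $2F(\tau\sigma g)-\tau^2$. Summing over updates, at the end of the run each corrector satisfies
$$W:=\|w\|^2+\tau^2\cdot(\text{number of its updates})\le2F(w).\tag{4}$$
Let $W_\ell$ be the sum of $W$ over the two correctors of level $\ell$, and put $W_0=0$.

**Concentration.** Let $f$ be fixed with $|f|\le c$. The inequality $e^a\le1+a+a^2$ for $|a|\le1$, together with Chernoff's method, gives for either sign
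$$\Pr\Big[\pm\big(Y_\ell(f)-\langle f,p^\star\rangle\big)>\frac{\|f\|^2}c+\frac{c\,x}b\Big]\le e^{-x}.\tag{5}$$

**Replaying a run.** Condition on the outside randomness, so that each query is a function of the earlier answers. For $1\le\ell\le L+1$, the *$\ell$-record* lists the step, corrector and sign of every update made at a level $\ge\ell-1$. There are at most $(4LS)^t$ candidate records of length $t$.

Every candidate record defines a replay. At a listed step, apply the listed update. At any other step, check only the correctors at levels $\le\ell-2$, and update or answer as above. These correctors read only batches $1,\dots,\ell-1$. Each replay is therefore independent of batches $\ell,\dots,L+1$, and it obeys $|w|\le16$. The replay of the true record reproduces the true run.

For every $\ell\le L$, $t\ge1$ and candidate $\ell$-record of length $t$, apply (5) with $c=16$ and $x=tk$ to the final level-$\ell$ functions of the replay. We need an upper deviation bound for $Y_\ell$ on the type I function. On the type II function, we need an upper bound for $Y_{\ell+1}$ and a lower bound for $Y_\ell$. All these bounds hold except with probability
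$$3L\sum_{t\ge1}(4LSe^{-k})^t\le\eta/2 .$$
We work on the event that they hold.

**Geometric decay.** Fix $\ell\le L$ and let $t$ be the length of the true $\ell$-record. If $t=0$, then $W_\ell=0$. Otherwise put $x=tk$. Since $t\tau^2\le\sum_{j\ge\ell-1}W_j$, we have
$$\frac xb\le\frac1{2000}\sum_{j\ge\ell-1}W_j .$$

For the type II corrector, the means cancel. Then (4) and (5) give $W\le\frac14\|w\|^2+64x/b$, so $W\le86x/b$.

The type I function is supported on the set $U_\ell$ of points that have depth $\ell$ at some time. Hence $2\langle w,p^\star\rangle\le\frac12\|w\|^2+2\mu(U_\ell)$. Now (4) and (5) give $W\le\frac58\|w\|^2+2\mu(U_\ell)+32x/b$, so $W\le6\mu(U_\ell)+86x/b$.

For $\ell\ge2$, each point of $U_\ell$ has final value $|w(z)|>15$ for some corrector at level $\ell-1$. Thus $\mu(U_\ell)\le W_{\ell-1}/225$. Since $\frac6{225}+\frac{172}{2000}<\frac18$, we obtain
$$W_\ell\le6\cdot\mathbf 1\{\ell=1\}+\frac18\sum_{j\ge\ell-1}W_j\qquad(1\le\ell\le L).$$
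Let $\rho=\max_\ell2^\ell W_\ell$. The last sum is at most $4\rho\,2^{-\ell}$. Hence $\rho\le12+\rho/2$, and
$$W_\ell\le24\cdot2^{-\ell}.$$
There are therefore at most $24/\tau^2$ updates in total, and all queries are answered within $S$ steps. Also $W_L<\tau^2$, so level $L$ never updates.

**Accuracy.** The true $(L+1)$-record is thus empty, and $D\le L$ throughout. The replay of the empty record is independent of batch $L+1$. Apply (5) to its queries $\bar u$, with $c=1/\tau$ and $x=k$. Except with probability $2qe^{-k}\le\eta/2$, they all satisfy
$$|Y_{L+1}(\bar u)-\langle\bar u,p^\star\rangle|\le2\tau .$$

When a query is answered, the targets telescope:
$$\sum_{\text{correctors}}F(g)=\sum_{\ell=1}^L\Big[Y_{\ell+1}\big(\bar u\mathbf 1\{D\le\ell\}\big)-Y_\ell\big(\bar u\mathbf 1\{D\le\ell-1\}\big)\Big]=Y_{L+1}(\bar u).$$
The answer is within $2L\tau$ of this sum. Truncation changes $\langle u,p^\star\rangle$ by at most $\mathbb E_\mu[|u|\mathbf 1\{|u|>1/\tau\}]\le\tau$. The total error is at most $(2L+3)\tau=\alpha$. ∎

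## E Proof of Theorem 3.2

**Two good events.** For evaluator $j$, the data of the other evaluators and the randomness used to draw tests are independent of its own data. By Lemma 4.3 and a union bound, all evaluators are accurate with probability at least $1-\eta/2$.

Next, condition on the history at the start of a round, and suppose $\mathrm{Gap}_{p^\star}(\nu)\ge\delta$. By Lemma 4.2, the probability that no drawn test $(j,u)$ satisfies $\langle u,p^\star-\hat p\rangle>r_j/4$ is at most $\max_j(1-1/N_j)^{m_j}\le\eta/(2T)$. With probability at least $1-\eta/2$, such a miss occurs in no round. We work on both events.

**Termination.** A violated test has $\langle u,p^\star-\hat p\rangle>3r_j/16-r_j/16=r_j/8$. Therefore
$$\|\hat p+(r_j/8)u-p^\star\|^2\le\|\hat p-p^\star\|^2-(r_j/8)^2 .$$
Projection onto the convex set $\mathcal P$ does not increase the distance to $p^\star\in\mathcal P$. Moreover, $(r_j/8)^2\ge r_J^2/16>1/(64s)$ for $j<J$. The initial squared distance is at most $1$. So there are fewer than $64s$ repairs, and some round returns in step 3.

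**Correctness.** If the returned policy had gap at least $\delta$, some drawn test would satisfy
$$v(u)-\langle u,\hat p\rangle>r_j/4-r_j/16=3r_j/16,$$
and the round would not have returned. Hence the gap is less than $\delta=(10J+4)\varepsilon\le(5\log_2s+14)\varepsilon$.

**Sample size.** We have $\log(Tm_j)\le2sr_j^2+O(\log(s/(\varepsilon\eta)))$. By Lemma 4.3, evaluator $j$ uses
$$O\Big(J^3\Big(s+r_j^{-2}\log\frac s{\varepsilon\eta}\Big)\Big)$$
comparisons. Summing over $j<J$, with $\sum_jr_j^{-2}=O(s)$ and $J=O(\log s)$, gives the stated bound. ∎

## F Proofs of the Corollaries

### F.1 Proof of Corollary 3.3

The set $\mathcal P-\mathcal P$ is convex and symmetric. Every element of its linear span is thus a multiple of one of its members. By coverage and Jensen's inequality, $|\Delta(\pi,\nu)|\le\sqrt C\|\Delta\|$ for all $\Delta$ in this span and all $\pi,\nu\in K$.

The Riesz representation theorem gives a function $a$, depending on $(\pi,\nu)$, with $\|a\|\le\sqrt C$ and $\Delta(\pi,\nu)=\langle a,\Delta\rangle$ on the span. For any fixed $p_0\in\mathcal P$,
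$$p^\star(\pi,\nu)=p_0(\pi,\nu)-\langle a,p_0\rangle+\mathbb E[o\,a(z)].$$
The variable $o\,a(z)$ has variance at most $C$. The median-of-means estimator finds the mean of such a variable to within $\varepsilon$, with failure probability $\varepsilon^2/\mathcal N$, from $O(C\varepsilon^{-2}\log(\mathcal N/\varepsilon))$ samples.

Use the same samples to evaluate every policy in the list for $\nu$, and return the one with the best estimate. Its regret is at most $3\varepsilon$ with probability $1-\varepsilon^2$, and is always at most $1$. Its root-mean-square regret is therefore at most $4\varepsilon$, and Theorem 3.2 applies.

For the last statement, the functions $p(\cdot,\nu)$ have diameter at most $1$ in the supremum norm on $K$. In dimension $d$, a volume argument gives an $\varepsilon/2$-net of them of size at most $(1+4/\varepsilon)^d$. The maximizers of the net functions form the required list. ∎

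### F.2 Proof of Corollary 3.4

Fix a trust region and write $\phi\pi=(1-\gamma)\nu_0+\gamma\pi$. Define
$$\widetilde A_p(\pi,\nu)=\gamma^{-1}\big(p(\phi\pi,\phi\nu)-\tfrac12\big)=p(\pi,\phi\nu)-p(\nu,\phi\nu).$$
This function is admissible and takes values in $[-1,1]$. The gap of $\nu$ under $\widetilde A$ is the normalized gap of $\phi\nu$. The regret of a reply to $\nu$ under $\widetilde A$ is its original regret as a reply to $\phi\nu\in K$.

Reward-learnability therefore passes from $A$ to $\widetilde A$. Theorem 3.2 with $\eta=\varepsilon^2$ gives the upper bound on $n_{\rm nash}$.

Conversely, $|p(\pi,\phi\nu)-p(\pi,\nu_0)|\le\gamma$ for all $\pi,\nu\in K$. Hence
$$\mathrm{Reg}_p(\nu;\nu_0)\le\max_{\pi\in K}\widetilde A_p(\pi,\nu)+2\gamma .$$
To reply to $\nu_0$, run the Nash learner on the trust region with $\gamma=\varepsilon$, obtain $\phi\hat\nu$, and return $\hat\nu$. Its root-mean-square regret is at most $3\varepsilon$. ∎

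## G Proof of Proposition 3.5

**Construction.** Let $m=\lceil8\log M\rceil$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of $\{\pm1\}^m$. Greedy packing therefore gives a set $\Theta$ of $M$ codewords with pairwise distance at least $m/4$.

Prompts are uniform on $\{1,\dots,m\}$. The responses are two *probes* $y_+,y_-$, together with all *bets*
$$y\in\{1/M,2/M,\dots,1\}^\Theta\quad\text{with}\quad\sum_{\theta\in\Theta}y(\theta)\le2 .$$
Under $p_\theta$ and prompt $x$, the probes have strengths $3^{\theta_x}$ and $1$, and a bet $y$ has strength $y(\theta)$. A response of strength $a$ beats one of strength $a'$ with probability $a/(a+a')$.

The sampling policy is uniform on the probes, so $\kappa=\frac14$. The set $K$ consists of the prompt-independent distributions over bets.

Fix $\theta\ne\theta'$. With probability at least $\frac18$, a comparison involves both probes at a prompt where the codewords differ. The two label probabilities are then $\frac14$ and $\frac34$. Thus $\|p_\theta-p_{\theta'}\|^2\ge\frac1{32}$, and $K$ is $32$-covered. Also, the Hellinger affinity between the two laws of one comparison is at most
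$$1-\tfrac18\big(1-\tfrac{\sqrt3}2\big)\le e^{-1/60}.$$

**Replying to a frozen opponent.** Given $\nu$, let $\bar y=\mathbb E_{y\sim\nu}\,y$. Let $\Lambda(\theta')$ be the likelihood of the $n_0$ comparisons under $\theta'$. Form the standard tempered posterior $v(\theta')\propto\bar y(\theta')\sqrt{\Lambda(\theta')}$, normalized to sum to $1$. Round each coordinate up to a multiple of $1/M$. The result $\hat y$ is a bet, and we output it.

Under the true $\theta$,
$$\frac1{v(\theta)}=1+\frac{\zeta}{\bar y(\theta)},\qquad\text{where}\quad\zeta=\sum_{\theta'\ne\theta}\bar y(\theta')\sqrt{\frac{\Lambda(\theta')}{\Lambda(\theta)}}\quad\text{and}\quad\mathbb E\zeta\le2e^{-n_0/60}.$$
The bet $\hat y$ beats a bet $y$ with probability at least
$$\frac1{1+y(\theta)+\zeta\,y(\theta)/\bar y(\theta)}\ \ge\ \frac1{1+y(\theta)}-\zeta\,\frac{y(\theta)}{\bar y(\theta)} .$$
No bet beats $y$ with probability above $1/(1+y(\theta))$. Averaging over $y\sim\nu$ shows that the regret is at most $\zeta$. It is also at most $1$, so its mean square is at most $2e^{-n_0/60}$. This proves part 1.

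**Finding an equilibrium.** Consider the bet that equals $1$ at the true $\theta$ and $1/M$ elsewhere. By Jensen's inequality, it beats any $\nu\in K$ with probability at least $1/(1+\bar y(\theta))$. A gap of at most $\frac16$ therefore requires $\bar y(\theta)\ge\frac12$. For a given $\nu$, at most four codewords satisfy this.

Draw $\theta$ uniformly from $\Theta$. Condition on the sampled triples $z_i$ and on the learner's randomness, both of which are independent of $\theta$. The $n$ labels allow at most $2^n$ different outputs, so the learner succeeds with probability at most $4\cdot2^n/M$. Success probability $\frac12$ requires $n\ge\log_2M-3$. This proves part 2. ∎
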